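\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Ith}{\mathbf{I}^o}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unif}{\mathbf{u}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}

\title{Universal Edge Weights for Learning Hidden Tree Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chow-Liu algorithm recovers a hidden tree from noisy data when the noisy information threshold is positive, a condition that depends on the unknown model. We ask which noise channels make this condition hold for \emph{every} model, and which edge weights should replace mutual information for the other channels. We give three exact classifications. First, on hidden alphabets of size at least three, the Chow-Liu algorithm tolerates erasures and nothing else. On the binary alphabet it tolerates exactly the symmetric channels. Under any other channel, including the ternary symmetric channel with arbitrarily weak noise, it can miss all edges but one. Second, a weight recovers every full-rank model under an unknown channel common to all nodes if and only if it ranks pairwise distributions by their absolute determinant. This needs no regularity of the weight, and it holds however small the uncertainty about the channel is. Third, for models of arbitrary rank, a total variation weight handles all channels that replace a symbol at random, and no weight handles these together with any further channel on the same alphabet. Finally, for fixed alphabets, edge strength and a positive channel, the determinant weight attains the minimax sample complexity $\Theta(\Delta^{-2}\log^2(1/\Delta)\log(p/\delta))$, where $p$ is the number of nodes, $\delta$ the failure probability and $\Delta$ the \emph{noiseless} information threshold.
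\end{abstract}

\section{Introduction}

The Chow-Liu (CL) algorithm \citep{chow} estimates a tree-structured Markov random field by a maximum spanning tree (MST), with pairwise mutual informations as edge weights. It is consistent because of the data processing inequality. When every node is observed through a noisy channel, the observables are no longer Markov on the tree, and this argument is lost.

\citet{nks} showed that the behavior of the algorithm on noisy data is governed by the \emph{noisy information threshold} $\Ith_\dagger$. The algorithm converges to the hidden tree if $\Ith_\dagger>0$, and it is inconsistent if $\Ith_\dagger<0$. They verified positivity for two kinds of identically distributed noise: erasures, and symmetric flips of binary variables with uniform marginals. For unequal noise levels they gave corrections that use the noise parameters, and they left open whether universal corrections exist for large classes of hidden models.

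The sign of $\Ith_\dagger$ depends on the tree that we wish to learn, so it cannot be checked in advance. This leads to the following question: \textit{For which channels is the information threshold positive for every hidden model, and which other edge weights have this property when the channel is unknown?}

One might expect that identical and symmetric noise is harmless. It is not. Let $X_2$ take the values $1,2,3$ with probabilities $\frac12,\frac14,\frac14$, and let $X_1=X_3=\min\{X_2,2\}$, so that $X_1-X_2-X_3$ is a Markov chain. Obtain $Y_i$ by replacing each $X_i$ with a uniform symbol with any fixed probability in $(0,1)$. Then $(Y_1,Y_2)$ is distributed as $(Y_1,Y_3)$ after the values $2$ and $3$ of $Y_3$ are swapped with probability one half. The swap loses information, so $I(Y_1;Y_2)<I(Y_1;Y_3)$ and the non-edge beats the edge. The strict inequality survives a small perturbation that makes the model non-degenerate.

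We prove the following results for a hidden alphabet of size $M$.
\begin{itemize}
\item We determine all noise that the CL algorithm tolerates on every model (Theorem~\ref{thm:cl}). The channels at the nodes must be equivalent to each other. They must be erasure channels if $M\ge3$ and symmetric channels if $M=2$. These conditions also suffice.
\item We determine all weights that recover every full-rank model under an unknown common channel (Theorem~\ref{thm:det}). The determinant does so. Every weight that tolerates an arbitrarily small unknown perturbation of one full-rank channel must agree with all strict comparisons made by the determinant.
\item Without the rank condition, we determine which classes of channels admit a universal weight, among the classes on the hidden alphabet that contain weak resets to each symbol (Theorem~\ref{thm:tv}). They are the classes that consist of replacement channels.
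\item We give sample complexity bounds for the determinant weight that match jointly in $p$, $\delta$ and the noiseless threshold, including the logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}

Besides \citet{nks}, the CL algorithm on noisy Ising and Gaussian trees was analyzed by \citet{nks19,nks21} and \citet{tandon}. \citet{casanellas} characterize its consistency for fully symmetric models, in which mutual information is a function of a tree distance. In that class, equal noise levels are harmless. Theorem~\ref{thm:cl} shows that this conclusion extends to all binary models and fails for general models on every larger alphabet.

For arbitrary invertible noise and invertible edges, \citet{casanellas} identify the tree up to exchanges of leaves with their neighbors, and exactly under a further condition on noise distances. \citet{katiyar} describe which exchanges can be resolved under $M$-ary symmetric noise with unequal levels, and give finite sample bounds. Both papers use determinants normalized by the marginals, as in phylogenetics \citep{lake,chang}. We need the \emph{unnormalized} determinant: by Theorem~\ref{thm:det}, the normalized one is not a universal MST weight.

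The unnormalized determinant is the determinant mutual information of \citet{kong20}, and \citet{xu} used its multiplicativity to handle label noise. Products of leading singular values appear in the quartet tests of \citet{anandkumar}. The sufficiency part of Theorem~\ref{thm:det} is a direct use of these ideas, and our contribution there is the converse. The closest uniqueness result is due to \citet{chen}, who characterize the Gram determinant as the score whose \emph{entire ranking} is the same under \emph{all} experiments. We assume only the comparisons that arise along Markov chains, and only for channels near a single one. \citet{kong26} shows that a polynomial dependence measure on square tables that obeys data processing is divisible by the squared determinant. This still allows many different rankings.

The difference between two and three symbols in Theorem~\ref{thm:cl} parallels a result of \citet[Theorem 4]{jiao}: a Bregman divergence invariant under sufficient statistics is a multiple of the KL divergence, except on the binary alphabet. We reduce the tree problem to monotonicity of a Fisher information form, as in the setting of \citet{chentsov}, and then use the symbol-splitting idea of \citet{jiao}.

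\subsection{Applications}

In local differential privacy the channel is chosen by design. Suppose that each coordinate is privatized separately. An output of a private mechanism never reveals its input with certainty, so for $M\ge3$ Theorem~\ref{thm:cl} shows that \emph{no} such mechanism is safe for the CL algorithm. Binary randomized response is safe, whatever the marginals. For $M$-ary randomized response, the weight of Theorem~\ref{thm:tv} recovers every tree without knowledge of the privacy level. Theorem~\ref{thm:det} applies when all variables are read by the same uncalibrated sensor or classifier.

\subsection{Notation}

Let $[M]=\{1,\dots,M\}$ with $M\ge2$. Logarithms are natural. Distributions are row vectors, $e_a$ is the point mass at $a$, $\unif$ is uniform on $[M]$, and $\one$ is the all-ones column. We write $\mathbb{R}^M_0$ for the row vectors with zero sum. A vector or matrix is \emph{positive} if all its entries are, and $\|\cdot\|_1$ is the sum of the absolute entries.

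A \emph{channel} is a row-stochastic matrix with $M$ rows and finitely or countably many columns. A \emph{kernel} is an $M\times M$ channel. The letter $\Pi$ denotes a permutation matrix, and
\[
S_\theta\triangleq\theta\,\Id+(1-\theta)\one\unif
\]
is the $M$-ary symmetric channel. It commutes with every $\Pi$, and it satisfies $S_\theta S_{\theta'}=S_{\theta\theta'}$ and $\det S_\theta=\theta^{M-1}$. The joint law of two variables is a matrix $Q$, with mutual information $I(Q)$.

\section{Model and Problem Statement}

\subsection{Hidden Tree-Structured Models}

The hidden vector $(X_1,\dots,X_p)\in[M]^p$, with $p\ge3$ fixed, is Markov with respect to a tree $\T$. Let $P_{ij}$ be the law of $(X_i,X_j)$.

\begin{assumption}\label{ass}
Every point of $[M]^p$ has positive probability, and adjacent variables are not independent.
\end{assumption}

We write $\mc P$ for the class of these models, over all trees. The subclass $\mc P^*$ of \emph{full-rank} models consists of those for which $P_{ij}$ is invertible on every edge. The observable $Y_i$ is the output of a channel $W_i$ with input $X_i$, and the channels act independently. Thus, for $i\ne j$, the law of $(Y_i,Y_j)$ is
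\[
Q_{ij}=W_i^\top P_{ij}W_j .
\]

\subsection{Edge Weights and Their Thresholds}

A \emph{weight} is any real function $\omega$ of a joint law such that $\omega(Q^\top)=\omega(Q)$. Given $n$ i.i.d.\ noisy samples with empirical pairwise laws $\hat Q_{ij}$, the associated algorithm returns an MST for the values $\omega(\hat Q_{ij})$. The choice $\omega=I$ gives the CL algorithm.

Call $(i,j;k,l)$ \emph{feasible} if $k$ and $l$ are not adjacent and the path from $k$ to $l$ traverses the edge from $i$ to $j$. The \emph{threshold} of $\omega$ is
\[
\frac12\min_{(i,j;k,l)\text{ feasible}}\big(\omega(Q_{ij})-\omega(Q_{kl})\big).
\]
For $\omega=I$ this is the noisy information threshold $\Ith_\dagger$ of \citet{nks}. With $P$ in place of $Q$ it is their noiseless threshold $\Ith$. By the cycle criterion for spanning trees, $\T$ is the unique MST for the values $\omega(Q_{ij})$ if and only if the threshold is positive.

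\begin{definition}[Universal weight]
A weight is \emph{universal} for a class of channels $\mc W$ on a class of models if its threshold is positive for every model in the class and every $W\in\mc W$, when $W_1=\dots=W_p=W$.
\end{definition}

We ask only for recovery of the tree. The ``appropriate processing'' of \citet{nks} must also reproduce the order of all hidden mutual informations.

\subsection{Reduction to Three Nodes}

The following elementary facts are proved in the Appendix.

\begin{proposition}\label{prop}
\leavevmode
\begin{enumerate}
\item[(i)] For a model in $\mc P$ and a feasible tuple, $P_{kl}=L^\top P_{ij}K$. Here $L$ and $K$ are each the identity or a positive kernel, and at least one of them is positive.
\item[(ii)] For a positive kernel $K$ there is $\tau<1$ such that $|\det K|\le\tau$, $I(PK)\le\tau I(P)$ for all joint laws $P$, and $\|vK\|_1\le\tau\|v\|_1$ for all $v\in\mathbb{R}^M_0$. In particular, $\Ith>0$ on $\mc P$.
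\item[(iii)] Let $P$ be a positive joint law and $K$ a positive kernel, both of rank at least two, and let $i,j,k$ be distinct nodes. Some model in $\mc P$ contains the path $i-j-k$ and has $P_{ij}=P$ and $P_{ik}=PK$. It lies in $\mc P^*$ if $P$ and $K$ are invertible.
\item[(iv)] For any channels $W,W'$, the map $P\mapsto I(W^\top PW')$ is continuous.
\end{enumerate}
\end{proposition}

By (iii), a weight that is universal for $\mc W$ on $\mc P$ satisfies
\begin{equation}\label{eq:three}
\omega(W^\top PKW)<\omega(W^\top PW)
\end{equation}
for all $W\in\mc W$ and all positive $P,K$ of rank at least two. A weight that is universal on $\mc P^*$ satisfies \eqref{eq:three} for all positive invertible $P,K$.

\section{The Channels that the Chow-Liu Algorithm Tolerates}

We call $W$ an \emph{erasure channel} if each of its columns is constant or has exactly one nonzero entry. Each output is then uninformative or reveals the input. The \emph{erasure probability} is the mass that a row places on the constant columns.

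For $M=2$, label the inputs by $\pm1$ and put
\[
\xi(y)=\frac{W_{+,y}-W_{-,y}}{W_{+,y}+W_{-,y}} .
\]
The \emph{Blackwell measure} of $W$ is the law of $\xi(Y)$ under a uniform input. We call $W$ \emph{symmetric} if this law is invariant under a change of sign. The binary symmetric and binary erasure channels are examples.

\begin{theorem}\label{thm:cl}
Let $W_1,\dots,W_p$ be channels, none of which has all its rows equal. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Ith_\dagger>0$ for every model in $\mc P$.
\item[(b)] $\Ith_\dagger\ge0$ for every model in $\mc P^*$.
\item[(c)] Either $M\ge3$ and the $W_i$ are erasure channels with a common erasure probability, or $M=2$ and the $W_i$ are symmetric with a common Blackwell measure.
\end{enumerate}
Moreover, if $W_1=\dots=W_p$ and (c) fails, then for some model in $\mc P^*$ every MST for the weights $I(Y_i;Y_j)$ contains at most one edge of $\T$.
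\end{theorem}

\noindent\textbf{Remarks:} For finite output alphabets the empirical mutual informations converge, so in the last case the CL algorithm almost surely gets at most one edge right for all large $n$. This covers $S_\theta$ for every $M\ge3$ and $0<\theta<1$. The bad model depends on the channel. A fixed model in $\mc P$ tolerates every kernel that is close enough to the identity.

\begin{proof}[Proof of Theorem~\ref{thm:cl}]
Clearly (a) implies (b).

\emph{(c) implies (a).} For an erasure channel, the statistic that records the revealed symbol or an erasure is sufficient for the input. With erasure probability $q<1$ we therefore have $I(Q_{ij})=(1-q)^2I(P_{ij})$, as computed by \citet{nks}. Hence $\Ith_\dagger=(1-q)^2\Ith>0$.

For $M=2$, let $\beta$ be the common Blackwell measure. The statistic $\xi(Y_i)$ is sufficient for $X_i$, and given $X_i=x$ it equals $z$ with probability $(1+xz)\beta(z)$. So $I(Q_{ij})=F(P_{ij})$, where $F(P)$ is the mutual information of the law
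\[
(z,z')\mapsto\beta(z)\beta(z')\sum_{x,x'}P_{xx'}(1+xz)(1+x'z').
\]
Symmetry of $\beta$ gives $F(P\Pi)=F(P)$. Every $2\times2$ kernel can be written as $K=\tau\Pi+(1-\tau)\one\nu$, with $\tau=|\det K|$ and $\nu$ a distribution. Mutual information is convex in the conditional law, so $F(PK)\le|\det K|\,F(P)$. The same holds for multiplication on the left. Also $F(P_{ij})>0$ on edges, because $W_i$, $P_{ij}$ and $W_j$ have rank two. Now (a) follows from Proposition~\ref{prop}(i) and (ii).

\emph{(b) implies (c).} By Proposition~\ref{prop}(iii), for distinct $i,j,k$ we have
\begin{equation}\label{eq:mi}
I(W_i^\top PKW_k)\le I(W_i^\top PW_j)
\end{equation}
for all positive invertible $P,K$. By Proposition~\ref{prop}(iv), this extends to all joint laws $P$ and kernels $K$.

For a distribution $\mu$ and $v\in\mathbb{R}^M_0$ with $|v|\le\mu$ entrywise, define
\[
g_i(\mu,v)\triangleq\sum_{y:(\mu W_i)_y>0}\frac{(vW_i)_y^2}{(\mu W_i)_y}.
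\]
Choose $z\in\mathbb{R}^M_0$ with $|z|\le\unif$ and $zW_i\ne0$, and take $P=\unif^\top\mu+\eps z^\top v$. The density of $W_i^\top PW_j$ with respect to the product of its marginals is $1+\eps r_yr'_{y'}$, where
\[
r_y=(zW_i)_y/(\unif W_i)_y\quad\text{and}\quad r'_{y'}=(vW_j)_{y'}/(\mu W_j)_{y'}
\]
lie in $[-1,1]$. Hence
\[
I(W_i^\top PW_j)=\tfrac12\eps^2g_i(\unif,z)\,g_j(\mu,v)+O(\eps^3).
\]
Passing from $P$ to $PK$ replaces $(\mu,v)$ by $(\mu K,vK)$. Since $g_i(\unif,z)>0$, inequality \eqref{eq:mi} gives $g_k(\mu K,vK)\le g_j(\mu,v)$ for all $j\ne k$. Taking $K=\Id$ shows that all the $g_j$ equal one function $g$, and then
\begin{equation}\label{eq:fisher}
g(\mu K,vK)\le g(\mu,v)\quad\text{for every kernel }K.
\end{equation}

Suppose that $M\ge3$, and let $W$ be any of the $W_j$. For distinct symbols $a,b,c$ and $t\in[0,1]$, put
\[
\nu_t=(1-t)e_b+te_c,\qquad \mu_t=\tfrac12(e_a+\nu_t),\qquad v_t=\tfrac12(e_a-\nu_t).
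\]
The kernel whose row $a$ is $e_a$ and whose other rows are $\nu_{t'}$ maps $(\mu_t,v_t)$ to $(\mu_{t'},v_{t'})$. By \eqref{eq:fisher}, the quantity
\[
g(\mu_t,v_t)=-1+2\sum_{y:W_{ay}>0}\frac{W_{ay}^2}{W_{ay}+(1-t)W_{by}+tW_{cy}}
\]
does not depend on $t$. Every summand is convex in $t$, and strictly convex unless $W_{by}=W_{cy}$. Thus $W_{ay}>0$ implies $W_{by}=W_{cy}$. If a column is positive in two rows $a$ and $b$, this gives $W_{ay}=W_{cy}=W_{by}$ for every other $c$, so the column is constant. Hence $W$ is an erasure channel. Its erasure probability is $1-g(\mu_0,v_0)$, which does not depend on $j$.

Suppose that $M=2$. For $|s|\le\frac12$, take $\mu_s=(\frac{1+s}2,\frac{1-s}2)$ and $v=(\frac14,-\frac14)$. If $\xi_j$ is distributed according to the Blackwell measure of $W_j$, then
\[
4g(\mu_s,v)=\E\frac{\xi_j^2}{1+s\xi_j}=\sum_{m\ge0}(-s)^m\,\E\xi_j^{m+2}.
\]
Applying \eqref{eq:fisher} to the transposition shows that this function of $s$ is even. Also $\E\xi_j=0$. So the moments of $\xi_j$ do not depend on $j$, and the odd ones vanish. A law on $[-1,1]$ is determined by its moments, which proves (c).

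\emph{The last claim.} We derived (c) from \eqref{eq:mi} alone. So if (c) fails for a common channel $W$, there are positive invertible $P,K$ with $I(W^\top PKW)>I(W^\top PW)$. Let $\T$ be the star with center $2$. Let $P_{k2}=P$ for all $k\ge3$, and generate $X_1$ from $X_2$ through $K$. Then $I(Y_k;Y_1)>I(Y_k;Y_2)$ for all $k\ge3$. In a spanning tree that contains two edges of $\T$, node $2$ has a neighbor $k\ge3$ that is not on the path from $2$ to $1$. Replacing $(k,2)$ by $(k,1)$ gives a heavier spanning tree.
\end{proof}

\section{Unknown Channels: The Determinant Is the Only Universal Weight}

Let $\Vol(Q)$ be the product of the $M$ largest singular values of $Q$, viewed as an operator on $\ell_2$. For an $M\times M$ matrix this is $|\det Q|$. A channel of rank $M$ factors as $W=(WW^\top)^{1/2}U$, where $U$ has orthonormal rows. Therefore
\begin{equation}\label{eq:vol}
\Vol(W^\top PW)=\det(WW^\top)\,|\det P| .
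\end{equation}
To model a channel that is known only approximately, put
\[
\mc W(W_0,\eta)\triangleq\{AW_0: A\text{ is an invertible kernel and }\|A-\Id\|_1<\eta\}.
\]
Let $\mc J$ be the set of positive invertible joint laws on $[M]^2$. It is open in the affine space $\{P:\one^\top P\one=1\}$.

\begin{theorem}\label{thm:det}
The weight $\Vol$ is universal on $\mc P^*$ for the class of all channels of rank $M$. Further, fix a channel $W_0$ of rank $M$ and any $\eta>0$. A weight $\omega$ is universal for $\mc W(W_0,\eta)$ on $\mc P^*$ if and only if, for all $P,P'\in\mc J$,
\begin{equation}\label{eq:order}
|\det P|>|\det P'|\quad\Longrightarrow\quad\omega(W_0^\top PW_0)>\omega(W_0^\top P'W_0).
\end{equation}
\end{theorem}

\noindent\textbf{Remarks:} We do not assume that $\omega$ is continuous, or even measurable. If it is continuous, replace $P'$ by $P'S_\theta$ in \eqref{eq:order} and let $\theta\uparrow1$. This shows that $\omega(W_0^\top PW_0)$ is a strictly increasing function of $|\det P|$ alone. The case $W_0=\Id$ is instructive. Many dependence measures recover trees from clean data, but only the determinant ranking survives arbitrarily weak unknown noise.

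The idea of the converse is as follows. A hidden edge can be nearly a relabeling $\Pi$, which loses almost nothing. Through a channel $A$, this relabeling appears as $A^{-1}\Pi A$. As $A$ varies, these matrices generate all nearby changes of coordinates that preserve total mass and volume. The next lemma makes this precise. Let $G$ be the group of invertible real matrices $A$ with $A\one=\one$. Its tangent space at $\Id$ is $\{B:B\one=0\}$.

\begin{lemma}\label{lem}
Let $\phi:\mc J\to\mathbb{R}$ satisfy $\phi(P^\top)=\phi(P)$, and let $\mc U$ be a neighborhood of $\Id$ in $G$. Suppose that
\begin{equation}\label{eq:move}
\phi(PA^{-1}KA)<\phi(P)
\end{equation}
whenever $A\in\mc U$, $K$ is a positive invertible kernel, and the matrices $P$, $A^{-\top}PA^{-1}$ and $PA^{-1}KA$ lie in $\mc J$. Then $|\det P|>|\det P'|$ implies $\phi(P)>\phi(P')$.
\end{lemma}

\begin{proof}
Replacing $\phi$ by $\arctan\phi$, we may assume that it is bounded. Let
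\[
\psi(P)\triangleq\lim_{r\downarrow0}\ \inf\{\phi(R):R\in\mc J,\ \|R-P\|_1<r\}.
\]
Then $\psi\le\phi$, and $\psi$ is lower semicontinuous and invariant under transposition.

\emph{Step 1: Invariance of $\psi$.} For fixed $A$ and $K$, the conditions on $P$ in \eqref{eq:move} are open. Applying \eqref{eq:move} along a sequence $P_m\to P$ with $\phi(P_m)\to\psi(P)$ gives
\begin{equation}\label{eq:weak}
\psi(PA^{-1}KA)\le\psi(P)
\end{equation}
under the same conditions. Take $K=S_\theta\Pi$ and let $\theta\uparrow1$. By lower semicontinuity, \eqref{eq:weak} also holds for $K=\Pi$, provided that the three matrices lie in $\mc J$.

Fix $P\in\mc J$, and let $(R,A)$ be close to $(P,\Id)$. We may apply \eqref{eq:weak} to $R$ with $K=\Pi$, and to $RA^{-1}\Pi A$ with $K=\Pi^{-1}$, because all the matrices involved are close to $P$ or $P\Pi$. Hence $\psi(RA^{-1}\Pi A)=\psi(R)$. The case $A=\Id$ shows that $\psi$ is invariant under column permutations throughout $\mc J$. Thus $\psi(RA^{-1}\Pi A\Pi^{-1})=\psi(R)$. Define
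\[
\Psi(A)\triangleq\prod_\Pi\big(A^{-1}\Pi A\Pi^{-1}\big),
\]
where the product runs over all $M!$ permutation matrices in a fixed order. Every factor has determinant one and tends to $\Id$ as $A\to\Id$. Applying the factors one at a time, and using transposition, we obtain
\begin{equation}\label{eq:inv}
\psi\big(\Psi(A')^\top P\,\Psi(A)\big)=\psi(P)\quad\text{for all }A,A'\in G\text{ close to }\Id .
\end{equation}

\emph{Step 2: $\psi$ is locally constant on each level set of $\det$.} The differential of $\Psi$ at $\Id$ is $B\mapsto\sum_\Pi(\Pi B\Pi^{-1}-B)$. Suppose that $B\one=0$ and $\tr B=0$. The matrix $\sum_\Pi\Pi B\Pi^{-1}$ has equal diagonal entries, equal off-diagonal entries, zero trace and zero row sums. It is therefore zero, and the differential maps $B$ to $-M!\,B$.

Every matrix $E$ with $\one^\top E\one=0$ can be written as
\begin{equation}\label{eq:tangent}
E=C^\top P+PB,\qquad C^\top\triangleq E\one\one^\top,\qquad B\triangleq P^{-1}(E-C^\top P).
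\end{equation}
Here $C\one=B\one=0$, $\tr C=0$ and $\tr B=\tr(P^{-1}E)$. The functional $E\mapsto\tr(P^{-1}E)$ is nonzero on these matrices, as $E=P(\Id-\one\unif)$ shows. So the level set of $\det$ through $P$ is a smooth hypersurface of $\mc J$, with tangent space
\[
\{E:\one^\top E\one=0,\ \tr(P^{-1}E)=0\}.
\]
By \eqref{eq:tangent}, the map $(A',A)\mapsto\Psi(A')^\top P\,\Psi(A)$ into this hypersurface is a submersion at $(\Id,\Id)$. It therefore maps every neighborhood of $(\Id,\Id)$ onto a neighborhood of $P$ in the level set. The claim follows from \eqref{eq:inv}.

\emph{Step 3: $\psi$ is a nondecreasing function of $|\det|$.} Let $P\in\mc J$ and $d=|\det P|$. Choose $\theta_0<1$ such that $R_0=PS_{\theta_0}^{-1}$ is positive. Then $|\det R_0|>d$. Write $R_0=DK$, with $D$ the diagonal matrix of row sums and $K$ a kernel.

The determinant is linear in each row of $K$. So we can move the rows, one at a time, along segments to vertices of the simplex without decreasing $|\det K|$. We end at an invertible kernel with entries in $\{0,1\}$, that is, at a permutation matrix $\Pi$. Next move $D$ along a segment to $\Id/M$. On this segment $\log\det D$ is concave and is largest at the end, so it does not decrease. We have built a path $R_t$, $0\le t\le1$, from $R_0$ to $\Pi/M$. It consists of joint laws with positive row sums and $|\det R_t|>d$.

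Put $\theta_t=(d/|\det R_t|)^{1/(M-1)}<1$. Then $R_tS_{\theta_t}$ is a path in $\mc J$ that starts at $P$ and has constant determinant. By Step 2 and permutation invariance,
\[
\psi(P)=\psi(S_{\theta_1}/M),\qquad \theta_1^{M-1}=M^Md .
\]
By \eqref{eq:weak} with $A=\Id$ and the identity $S_\theta S_{\theta'}=S_{\theta\theta'}$, this value is nondecreasing in $d$.

\emph{Step 4: Return to $\phi$.} Let $|\det P|>|\det P'|$. Choose $S=S_\theta$ with $\theta<1$ so close to one that $P''=S^{-\top}P'S^{-1}$ lies in $\mc J$ and $|\det P''|<|\det(PS)|$. By \eqref{eq:tangent}, the map $(A',A)\mapsto A'^\top P''A$ from $G\times G$ to the affine space is a submersion at $(\Id,\Id)$. So every $R$ close to $P''$ equals $A'^\top P''A$ with $A,A'$ close to $\Id$. Then $K=A^{-1}S$ and $L=A'^{-1}S$ are positive invertible kernels, and $P'=L^\top RK$. Two applications of \eqref{eq:move}, with $\Id$ as the element of $\mc U$, give $\phi(P')<\phi(R)$. This holds for all $R$ near $P''$, so
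\[
\phi(P')\le\psi(P'')\le\psi(PS)\le\phi(PS)<\phi(P).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By Proposition~\ref{prop}(i) and (ii), every feasible tuple of a full-rank model has $|\det P_{kl}|<|\det P_{ij}|$. With \eqref{eq:vol}, this proves that $\Vol$ is universal. For an invertible kernel $A$, the map $P\mapsto A^\top PA$ sends $\mc J$ into $\mc J$ and multiplies determinants by a positive constant. So \eqref{eq:order} is sufficient.

Conversely, let $\omega$ be universal, and let $P,P'\in\mc J$ satisfy $|\det P|>|\det P'|$. Choose $S=S_\theta$ with $\theta<1$ such that $\|S-\Id\|_1<\eta$ and both $S^{-\top}PS^{-1}$ and $S^{-\top}P'S^{-1}$ lie in $\mc J$. Define
\[
\phi(R)\triangleq\omega(W_0^\top S^\top RSW_0).
\]
Since $S$ is positive, $ASW_0\in\mc W(W_0,\eta)$ for all $A$ in a neighborhood of $\Id$ in $G$. Inequality \eqref{eq:three}, for the channel $ASW_0$ and the hidden law $A^{-\top}RA^{-1}$, reads $\phi(RA^{-1}KA)<\phi(R)$. Lemma~\ref{lem} now gives $\phi(S^{-\top}PS^{-1})>\phi(S^{-\top}P'S^{-1})$, which is \eqref{eq:order}.
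\end{proof}

\section{Models of Arbitrary Rank}

The determinant vanishes on edges of deficient rank, and for $M\ge3$ such edges occur in $\mc P$. We now ask how much uncertainty about the channel a weight can tolerate on all of $\mc P$.

A \emph{replacement channel} is a kernel of the form $\theta\Pi+\one r$, where $\theta\ne0$ and $r$ is a row vector. For $\theta>0$ and $\Pi=\Id$, it keeps the input with probability $\theta$ and otherwise draws an independent symbol. The simplest examples are the \emph{resets} $Z_{a,s}\triangleq(1-s)\Id+s\one e_a$. Define the usual total variation measure of dependence by
\[
\TV(Q)\triangleq\|\Sigma(Q)\|_1,\qquad\Sigma(Q)\triangleq Q-Q\one\one^\top Q .
\]

\begin{theorem}\label{thm:tv}
The weight $\TV$ is universal on $\mc P$ for the class of all replacement channels. Conversely, let $\eta\in(0,1)$, and let $\mc W$ be a class of kernels that contains $Z_{a,s}$ for all $a\in[M]$ and $0\le s<\eta$. If some weight is universal for $\mc W$ on $\mc P$, then every member of $\mc W$ is a replacement channel.
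\end{theorem}

\begin{proof}
The matrix $\Sigma(P)$ has zero row and column sums, and $\Sigma(L^\top PK)=L^\top\Sigma(P)K$ for all kernels $L,K$. So a replacement channel satisfies $\TV(W^\top PW)=\theta^2\TV(P)$. Proposition~\ref{prop}(i) and (ii), applied to rows and columns, give $\TV(P_{kl})<\TV(P_{ij})$ for every feasible tuple. This proves the first claim.

For the converse, let $\omega$ be universal and $W\in\mc W$. If $W$ is singular, then $vW=0$ for some $v\ne0$, and necessarily $v\in\mathbb{R}^M_0$. For small $\eps$, the choice $P=\unif^\top\unif+\eps v^\top v$ and $K=S_{1/2}$ makes the two sides of \eqref{eq:three} equal. So $W$ is invertible, and $\pi\triangleq\unif W$ is positive.

Fix a nonzero $z\in\mathbb{R}^M_0$. For positive distributions $\mu,\mu'$ and nonzero $v,v'\in\mathbb{R}^M_0$, write $(\mu,v)\succ(\mu',v')$ if
\[
\omega(\pi^\top\mu+\eps z^\top v)>\omega(\pi^\top\mu'+\eps z^\top v')\quad\text{for all small }\eps>0 .
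\]
This relation is transitive and irreflexive. Let $A\in\mc W$ be invertible with $\pi A^{-1}$ and $\mu A^{-1}$ positive, and let $K$ be a positive kernel with $vA^{-1}K\ne0$. Applying \eqref{eq:three} to the channel $A$ and the hidden law $A^{-\top}(\pi^\top\mu+\eps z^\top v)A^{-1}$ gives
\begin{equation}\label{eq:succ}
(\mu,v)\succ(\mu A^{-1}KA,\ vA^{-1}KA).
\end{equation}

\emph{Step 1: The marginal can be moved at almost no cost.} Let $\Pi$ be the transposition of two symbols $a,b$. Let $0\le s<\min\{\eta,\pi_a,\mu_a\}$ and $\rho\in(0,1)$. In \eqref{eq:succ}, take
\[
A=Z_{a,s},\qquad K=\rho\Pi+(1-\rho)\one\,\mu A^{-1}\Pi .
\]
Since $\mu A^{-1}=(\mu-se_a)/(1-s)$, we get $(\mu,v)\succ(\mu\Pi+s(e_a-e_b),\rho v\Pi)$. The same move with $s=0$ then gives
\[
(\mu,v)\succ(\mu+s(e_b-e_a),\ \rho^2v).
\]
Any positive $\mu'$ is reached from $\mu$ by finitely many such transfers, each from a coordinate above its target to a coordinate below its target. Since $\rho$ is arbitrary,
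\begin{equation}\label{eq:shift}
(\mu,v)\succ(\mu',\lambda v)\quad\text{for all positive }\mu,\mu'\text{ and all }\lambda\in(0,1).
\end{equation}

\emph{Step 2: The relation follows the $\ell_1$ norm.} If $0<\|v'\|_1<\|v\|_1$, then some positive kernel $K$ has $vK=v'$. Indeed, let row $x$ of $K_0$ be the normalized positive part of $v'$ if $v_x>0$, and the normalized negative part otherwise. Then take $K=\rho K_0+(1-\rho)\one\unif$ with $\rho=\|v'\|_1/\|v\|_1$. We apply this to $v'/\lambda$ with $\lambda$ close to one, use \eqref{eq:succ} with $A=\Id$, and then use \eqref{eq:shift}. This gives
\begin{equation}\label{eq:norm}
\|v\|_1>\|v'\|_1\quad\Longrightarrow\quad(\mu,v)\succ(\mu',v')\ \text{ for all positive }\mu,\mu'.
\end{equation}

\emph{Step 3: $W$ scales the $\ell_1$ norm.} Let $0<\|v'\|_1<\|v\|_1$, and take a positive $K$ with $vK=v'$. Since $\pi W^{-1}=\unif$, we may use \eqref{eq:succ} with $A=W$. It gives $(\pi,vW)\succ(\unif KW,v'W)$. The reverse relation cannot also hold, so \eqref{eq:norm} yields $\|v'W\|_1\le\|vW\|_1$. By continuity and homogeneity, there is $\theta>0$ such that $\|vW\|_1=\theta\|v\|_1$ on $\mathbb{R}^M_0$.

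The linear isometry $v\mapsto vW/\theta$ permutes the extreme points of $\{v\in\mathbb{R}^M_0:\|v\|_1\le2\}$, which are the vectors $e_a-e_b$ with $a\ne b$. Two distinct vectors $e_a-e_b$ and $e_c-e_d$ are at distance two exactly when $a=c$ or $b=d$. If distinct ordered pairs agree pairwise in one coordinate, then they all agree in the same coordinate. Apply this to the images of the vectors $e_a-e_M$, $a<M$, which are pairwise at distance two. We obtain one sign and one permutation matrix $\Pi$ such that $(e_a-e_M)W=\pm\theta(e_a-e_M)\Pi$ for all $a$. So $W\mp\theta\Pi$ has equal rows, and $W$ is a replacement channel.
\end{proof}

\noindent\textbf{Remark:} If both the rank and the channel are unrestricted, then even estimators that use the full joint law can fail. Let $M=p=3$, and identify a small neighborhood of $\unif$ in the simplex affinely with $[-3,3]^2$. Given a uniform sign $\sigma$, let $Y_1,Y_2,Y_3$ be independent with laws $\sigma(\frac14,\frac14)$, $\sigma(0,1)$ and $\sigma(1,0)$. Let $W$ have rows $(0,1)$, $(3,-1)$ and $(-3,-1)$. The conditional laws of $Y_1$ and $Y_3$ are interior to the triangle spanned by these rows. Those of $Y_2$ are a vertex and the midpoint of the opposite side. So the observables arise through $W$ from hidden variables for which $\sigma$ is a function of $X_2$. This is a model in $\mc P$ with tree $1-2-3$. Exchanging the two coordinates in the rows of $W$ explains the same observables by a model with tree $1-3-2$.

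\section{Sample Complexity under an Unknown Channel}

We now bound the sample complexity of the determinant weight in terms of the noiseless threshold $\Ith$, which is positive on all of $\mc P$. For a channel $W$ of rank $M$ used at all nodes, let $\mc C_W(\Delta,\kappa)$ be the class of full-rank models with $\Ith\ge\Delta$ and $\Vol(Q_{ij})\ge\kappa$ on every edge.

\begin{theorem}\label{thm:upper}
Let $W$ have rank $M$, and let $\Delta\in(0,\frac12]$, $\kappa>0$ and $\delta\in(0,1)$. If the model lies in $\mc C_W(\Delta,\kappa)$ and
\[
n\ge\frac{24\log^2(eM/\Delta)}{\kappa^2\Delta^2}\,\log\frac p\delta ,
\]
then the MST for the weights $\Vol(\hat Q_{ij})$ equals $\T$ with probability at least $1-\delta$.
\end{theorem}

\noindent\textbf{Remarks:} The algorithm uses $M$, but not $W$, $\Delta$ or $\kappa$. The output alphabet may be countable, with no condition on the tails, and $\Ith_\dagger$ may be negative.

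\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\ell=\log(eM/\Delta)$ and $\gamma=\Delta/\ell<\frac14$. Let $i-j-k$ be a path in $\T$, and let $K$ be the kernel from $X_j$ to $X_k$. We claim that $|\det K|\le1-\gamma$.

Suppose not. Draw one symbol from each row of $K$, independently. The probability that the draws are distinct is the permanent of $K$, which is at least $|\det K|>1-\gamma$. Given the other draws, at most one value of a given draw makes them all distinct. So every row has an entry larger than $1-\gamma$. These entries lie in different columns, since otherwise two draws would coincide with probability at least $(1-\gamma)^2>\gamma$. Hence $X_j$ can be guessed from $X_k$ with error probability at most $\gamma$. Fano's inequality gives
\[
2\Delta\le I(X_i;X_j)-I(X_i;X_k)\le H(X_j|X_k)\le\gamma\log\frac{eM}\gamma=\gamma(\ell+\log\ell)<2\Delta,
\]
a contradiction.

In Proposition~\ref{prop}(i), one of $L,K$ has such a kernel as its first factor. By \eqref{eq:vol}, every feasible tuple therefore satisfies
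\begin{equation}\label{eq:gap}
\Vol(Q_{ij})-\Vol(Q_{kl})\ge\gamma\Vol(Q_{ij})\ge\gamma\kappa .
\end{equation}

By Mirsky's inequality \citep{mirsky}, the Euclidean distance between the singular value vectors of two matrices is at most their Frobenius distance. Joint laws have Frobenius norm at most one. On the unit ball, the gradient of $\sigma_1\cdots\sigma_M$ has squared norm
\[
\sum_a\prod_{b\ne a}\sigma_b^2\le\Big(\sum_a\sigma_a^2\Big)^{M-1}\le1 .
\]
Thus $|\Vol(\hat Q_{ij})-\Vol(Q_{ij})|\le\|\hat Q_{ij}-Q_{ij}\|_F$. The right side has mean at most $n^{-1/2}$, and changing one sample changes it by at most $\sqrt2/n$. By the bounded differences inequality, it exceeds $n^{-1/2}+t$ with probability at most $e^{-nt^2}$. Take $t^2=2\log(p/\delta)/n$ and a union bound over pairs. With probability at least $1-\delta$, all errors are at most
\[
(1+\sqrt2)\sqrt{\log(p/\delta)/n}<\gamma\kappa/2 .
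\]
By \eqref{eq:gap}, $\T$ is then the unique MST.
\end{proof}

\begin{theorem}[Converse]\label{thm:lower}
For each $M$ there is $\Delta_0>0$ with the following property. Let $W$ have rank $M$, finitely many outputs and smallest entry $w>0$. Let $0<\Delta<\Delta_0$, $0<\delta\le\frac14$ and $\kappa\le\frac12M^{-M}\det(WW^\top)$. If an estimator, which may depend on $W$, recovers the tree of every model in $\mc C_W(\Delta,\kappa)$ with probability at least $1-\delta$, then
\[
n\ge\frac{w^2\log^2(1/\Delta)}{3200\,\Delta^2}\,\log\frac p\delta .
\]
\end{theorem}

\begin{proof}
Put $\eps=5\Delta/\log(1/\Delta)$. On any tree, give every edge the joint law $S_{1-\eps}/M$. Nodes at distance $d$ then have the law $S_{(1-\eps)^d}/M$. As $t\to0$, a row of $S_{1-t}$ has entropy $(1-1/M+o(1))\,t\log(1/t)$. Comparing distances one and two gives
\[
\Ith=\Big(\frac{M-1}{2M}+o(1)\Big)\eps\log\frac1\eps\ge\Delta
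\]
for small $\Delta$. By \eqref{eq:vol}, the edges have $\Vol(Q_{ij})=(1-\eps)^{M-1}M^{-M}\det(WW^\top)\ge\kappa$ for small $\Delta$. So all these models lie in $\mc C_W(\Delta,\kappa)$.

Let $m=\lfloor(p-1)/2\rfloor$. Let $\T_0$ consist of $m$ paths of length two that leave a common root, with one more leaf at the root if $p$ is even. For $r\in[m]$, obtain $\T_r$ by exchanging the two non-root nodes of path $r$. Let $\P_r$ be the law of one noisy sample under $\T_r$.

Condition on the hidden value $x$ of the root. The branches are then independent, and only branch $r$ has different laws under $\T_0$ and $\T_r$. Under both trees, its hidden pair equals $(x,x)$ with probability at least $1-2\eps$. So the two laws of its observed pair are within $4\eps$ in $\ell_1$, and all their entries are at least $w^2$. Bounding the KL divergence by the $\chi^2$ divergence, and then discarding $x$, gives
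\[
D_{\mathrm{KL}}(\P_r\|\P_0)\le16\eps^2/w^2 .
\]

For some $r$, the estimator returns $\T_r$ with probability at most $\delta/m$ under $\T_0$. It does so with probability at least $1-\delta$ under $\T_r$. By data processing,
\[
\frac{16n\eps^2}{w^2}\ge(1-\delta)\log\frac m\delta-\log2\ge\frac14\log\frac m\delta\ge\frac18\log\frac p\delta,
\]
where we used $m/\delta\ge4$ and $m\ge p/4$. Substituting the value of $\eps$ completes the proof.
\end{proof}

For fixed $W$ and $\kappa>0$ as in Theorem~\ref{thm:lower}, the minimax sample complexity is therefore $\Theta(\Delta^{-2}\log^2(1/\Delta)\log(p/\delta))$. Knowledge of the channel changes it by at most a factor that does not depend on $p$, $\delta$ or $\Delta$.

\section{Conclusion \& Future Directions}

Requiring a positive threshold for every hidden model leaves very little freedom. If we keep mutual information, the noise must be an erasure or a symmetric binary-input channel. If we allow an arbitrary perturbation of the channel, the weight must follow the determinant. If we allow edges of every rank and weak resets, the noise on the hidden alphabet must be a replacement channel.

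Several questions remain. Our classifications assume a finite hidden alphabet and channels that act independently, and correlated noise may admit further safe cases. Theorem~\ref{thm:tv} does not treat small classes without resets, such as a class of two channels. Finally, $\kappa$ is at most $M^{-M}$, and we do not claim that Theorem~\ref{thm:upper} has the optimal dependence on $\kappa$ or $M$.

\appendix
\section{Proof of Proposition~\ref{prop}}

(i) Let $L$ be the kernel from $X_i$ to $X_k$, and let $K$ be the kernel from $X_j$ to $X_l$. The formula is the Markov property. By Assumption~\ref{ass}, the kernel between two distinct nodes is positive. Since $k$ and $l$ are not adjacent, $k\ne i$ or $l\ne j$.

(ii) Write $K=\tau K'+(1-\tau)\one\unif$, with $\tau\in(0,1)$ and $K'$ a kernel. Then $vK=\tau vK'$ on $\mathbb{R}^M_0$, which gives the norm bound. The determinant of a kernel equals that of its restriction to $\mathbb{R}^M_0$, and its eigenvalues have modulus at most one. So $|\det K|\le\tau^{M-1}\le\tau$. Convexity and data processing give $I(PK)\le\tau I(PK')\le\tau I(P)$. With (i), this yields $\Ith>0$.

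(iii) Draw $(X_i,X_j)$ from $P$. Generate $X_k$ from $X_j$ through $K$, and generate every other variable from $X_j$ through $S_{1/2}$, independently.

(iv) Two joint laws at total variation distance $t$ can be written as $(1-t)P_0+tP_1$ and $(1-t)P_0+tP_2$. Conditioning on the mixture component changes a mutual information by at most the binary entropy $h(t)$. Also $0\le I(W^\top PW')\le\log M$ for every $P$. So the two values differ by at most $2h(t)+t\log M$. \qed

\begin{thebibliography}{99}

\bibitem[Anandkumar et~al.(2011)]{anandkumar}
A.~Anandkumar, K.~Chaudhuri, D.~Hsu, S.~M. Kakade, L.~Song, and T.~Zhang.
Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283, 2011.

\bibitem[Casanellas et~al.(2021)]{casanellas}
M.~Casanellas, M.~Garrote-L\'opez, and P.~Zwiernik.
Robust estimation of tree structured models. arXiv:2102.05472, 2021.

\bibitem[Chang(1996)]{chang}
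J.~T. Chang.
Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Mathematical Biosciences}, 137:51--73, 1996.

\bibitem[Chen et~al.(2026)]{chen}
Y.~Chen, S.~Feng, P.~Kattuman, and F.-Y. Yu.
Data reliability scoring. In \emph{ACM Conference on Economics and Computation}, 2026. arXiv:2510.17085.

\bibitem[Chentsov(1982)]{chentsov}
N.~N. Chentsov.
\emph{Statistical Decision Rules and Optimal Inference}. American Mathematical Society, 1982.

\bibitem[Chow and Liu(1968)]{chow}
C.~K. Chow and C.~N. Liu.
Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 14(3):462--467, 1968.

\bibitem[Jiao et~al.(2014)]{jiao}
J.~Jiao, T.~A. Courtade, A.~No, K.~Venkat, and T.~Weissman.
Information measures: the curious case of the binary alphabet. \emph{IEEE Transactions on Information Theory}, 60(12), 2014. arXiv:1404.6810.

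\bibitem[Katiyar et~al.(2021)]{katiyar}
A.~Katiyar, S.~Basu, V.~Shah, and C.~Caramanis.
Recoverability landscape of tree structured Markov random fields under symmetric noise. arXiv:2102.08554, 2021.

\bibitem[Kong(2020)]{kong20}
Y.~Kong.
Dominantly truthful multi-task peer prediction with a constant number of tasks. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2020.

\bibitem[Kong(2026)]{kong26}
Y.~Kong.
Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.

\bibitem[Lake(1994)]{lake}
J.~A. Lake.
Reconstructing evolutionary trees from DNA and protein sequences: paralinear distances. \emph{Proceedings of the National Academy of Sciences}, 91:1455--1459, 1994.

\bibitem[Mirsky(1960)]{mirsky}
L.~Mirsky.
Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics}, 11:50--59, 1960.

\bibitem[Nikolakakis et~al.(2019a)]{nks}
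K.~E. Nikolakakis, D.~S. Kalogerias, and A.~D. Sarwate.
Optimal rates for learning hidden tree structures. arXiv:1909.09596, 2019.

\bibitem[Nikolakakis et~al.(2019b)]{nks19}
K.~E. Nikolakakis, D.~S. Kalogerias, and A.~D. Sarwate.
Learning tree structures from noisy data. In \emph{International Conference on Artificial Intelligence and Statistics}, 2019.

\bibitem[Nikolakakis et~al.(2021)]{nks21}
K.~E. Nikolakakis, D.~S. Kalogerias, and A.~D. Sarwate.
Predictive learning on hidden tree-structured Ising models. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1812.04700.

\bibitem[Tandon et~al.(2020)]{tandon}
A.~Tandon, V.~Y.~F. Tan, and S.~Zhu.
Exact asymptotics for learning tree-structured graphical models with side information: noiseless and noisy samples. arXiv:2005.04354, 2020.

\bibitem[Xu et~al.(2019)]{xu}
Y.~Xu, P.~Cao, Y.~Kong, and Y.~Wang.
$L_{\mathrm{DMI}}$: an information-theoretic noise-robust loss function. arXiv:1909.03388, 2019.

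\end{thebibliography}
\end{document}
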